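# Semialgebraic Haar Averages in Tests of Group Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tests for invariance of a multivariate distribution under a compact group of orthogonal transformations compare semialgebraic test functions with their Haar averages. We determine when these averages are again semialgebraic. For the class of half-spaces, and for the class of distance functions, this happens exactly when every vector is fixed by a maximal torus of the group. We also classify the individual half-spaces, with boundary not passing through the origin, whose average is semialgebraic. Their normal vectors come from adjoint and short-root representations, or from three exceptional families. These results are converses to the formulas of Archimedes and Harish-Chandra.

**Keywords:** symmetric distributions; Haar measure; semialgebraic class; orbital integral

**Classification:** MSC 62H15, 14P10, 22E46, 53C40

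## 1. Introduction

Let $\mathcal S$ be a compact group of orthogonal transformations of $\mathbb R^d$, with normalized Haar measure $m$. The Haar average of a bounded Borel function $f$ is
$$m_f(y):=\int_{\mathcal S}f(Sy)\,m(dS).$$
Sakhanenko [1], extending the work [2], tests $\mathcal S$-symmetry by means of the statistic
$$T_n(\mathcal F):=n^{-1/2}\sup_{f\in\mathcal F}\Big|\sum_{j=1}^n\big(f(Z_j)-m_f(Z_j)\big)\Big|,$$
where $Z_1,\dots,Z_n$ are standardized observations and $\mathcal F$ is a semialgebraic subgraph class.

This assumption concerns $f$, but the statistic also contains $m_f$. We ask for which groups the averages of the classes used in [1] remain semialgebraic. When they do, $T_n$ is a semialgebraic function of the $Z_j$. The following examples illustrate the answer; we write $m_H$ for the average of the indicator of $H=\{x:\langle x,u\rangle\le c\}$, with $c\neq0$.

**Example 1.** If $\mathcal S$ is finite, then $m_f$ is a finite sum, and it is semialgebraic whenever $f$ is.

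**Example 2.** Let $\mathcal S=O(d)$, $|u|=1$ and $|y|>|c|$. For $d=3$, Archimedes' theorem gives $m_H(y)=(1+c/|y|)/2$. For $d=2$ we get $1-\pi^{-1}\arccos(c/|y|)$. In general, $m_H$ is semialgebraic exactly when $d$ is odd.

**Example 3.** Let the observations be $p\times p$ self-adjoint matrices, with $O(p)$, $U(p)$ or $Sp(p)$ acting by conjugation. In the complex and quaternionic cases every $m_H$ is semialgebraic. In the real case this holds only when $u$ is a scalar matrix.

**Example 4.** Let $SO(3)$ rotate $q$ vectors of $\mathbb R^3$ simultaneously. Then $m_H$ is semialgebraic exactly when the $q$ components of $u$ are collinear.

The question is an analogue, for orbits of arbitrary codimension, of the Newton–Arnold problem on algebraically integrable bodies. Vassiliev [3] proved that no bounded smooth domain of even dimension is algebraically integrable. See [4] for a survey and [5] for recent work on convex bodies. Our monodromy arguments are inspired by [3]. Parity conditions on Morse indices appear in [4, Theorem 2.4], and in Kirwan's study of exact stationary phase [6].

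Much of the sufficiency is known. For adjoint representations, piecewise polynomial averages follow from the formulas of Harish-Chandra [7] and Duistermaat and Heckman [8]; see also [9]. Explicit formulas for symmetric spaces with even multiplicities are given in [10]. We include a short uniform proof, based on a degree-lowering device from [11].

Our contribution is the converse, including the list of individual orbits; as far as we know, it is new. The orbits on the list are taut. The classifications in [12,13] concern representations all of whose orbits are taut, whereas here a single orbit is constrained.

Section 2 fixes notation and Section 3 states the results. An exceptional case is computed in Section 4. Proofs occupy Section 5, Section 6 contains closing remarks, and the standard facts that we use are collected in the Appendix.

## 2. Notations and Preliminaries

Put
$$M(u,y,s):=m\{S:\langle Su,y\rangle\le s\},\qquad D_u(y):=\int_{\mathcal S}|y-Su|\,m(dS).$$
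We consider three classes from [1, Examples 2.3, 2.4 and 2.1].

- $\mathcal F_1$ consists of the indicators of half-spaces $\{x:\langle x,u\rangle\le c\}$. Here $m_f(y)=M(u,y,c)$.
- $\mathcal F_2$ consists of the functions $(|x-u|-|x|)/|u|$, $u\ne0$. Here $m_f(y)=(D_u(y)-|y|)/|u|$.
- $\mathcal F_3$ consists of the indicators of the sets $\{0<|x|\le t,\ \langle x,u\rangle\ge c|x|\}$. Here $m_f(y)=I_{\{0<|y|\le t\}}M(-u,y,-c|y|)$.

A distribution function is a *spline* if it is polynomial on each interval of the complement of a finite set, the set of knots.

Let $K$ be the identity component of $\mathcal S$, with Lie algebra $\mathfrak k$, maximal torus $T$ and Weyl group $W$. For a root $\beta$, denote by $E_\beta$, $K_\beta$ and $s_\beta$ the root vector, the rank one subgroup and the reflection.

A simple group with two root lengths has a *short-root module* $U$. Its nonzero weights are the short roots, each with multiplicity one. These modules are:

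- $\mathbb R^{2p+1}$ for $B_p$, $p\ge2$;
- the traceless quaternionic Hermitian $p\times p$ matrices for $C_p$, $p\ge3$;
- $\mathbb R^{26}$ for $F_4$, and $\mathbb R^7$ for $G_2$.

**Definition 1.** The group $\mathcal S$ is *Archimedean* if every nonzero weight of $K$ on $\mathbb C^d$ is a root and has multiplicity one.

The only dominant roots of a simple group are the highest root and the highest short root, and the short roots are weights of both corresponding modules. So the definition says that $K=K_1\times\dots\times K_r$ with simple factors, and $\mathbb R^d=V_0\oplus V_1\oplus\dots\oplus V_r$. Here $V_0$ is fixed by $K$, and $K_i$ acts only on $V_i$, which is its adjoint or short-root module.

**Definition 2.** For a simple group, a pair $(b,v)\in\mathfrak k\oplus U$ with $b\ne0$, $v\neq0$ is *exceptional* if it is conjugate to a $T$-fixed pair of one of the following kinds.

- Type $B_p$: $b$ is a multiple of $e_1+\dots+e_p$.
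- Type $C_p$: $b$ is a multiple of $e_1$, and $v$ is a multiple of $\operatorname{diag}(p-1,-1,\dots,-1)$.
- Type $G_2$: $b$ is a multiple of a short root.

**Definition 3.** Let $K_1,\dots,K_r$ be the simple factors of $K$. A vector $u$ is *admissible* if $u=u_0+u_1+\dots+u_r$, where $u_0$ is fixed by $K$ and, for $i\geq1$:

- $u_i$ is fixed by the central torus of $K$ and by all $K_j$ with $j\ne i$;
- $u_i$ is zero, or lies in a copy of the adjoint or short-root module of $K_i$, or is an exceptional pair in a copy of their sum.

Finally, put $h_y(x):=\langle x,y\rangle$. We call $u$ *even* if every nondegenerate critical point of every function $h_y$ on the orbit $Ku$ has even Morse index.

## 3. Main Results

**Theorem 1** *Let $u\in\mathbb R^d$, $c\ne0$ and $H=\{x:\langle x,u\rangle\le c\}$. The following are equivalent.*

*(a) The function $m_H$ is semialgebraic on $\mathbb R^d$.*

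*(b) For almost every $y$, the function $M(u,y,\cdot)$ is semialgebraic.*

*(c) For every $y$, the function $M(u,y,\cdot)$ is a spline.*

*(d) For every $y$, the characteristic function of $\langle Su,y\rangle$ is a finite sum $\sum_jr_j(\tau)e^{ic_j\tau}$ with rational functions $r_j$ and real numbers $c_j$.*

*(e) The vector $u$ is even.*

*(f) The vector $u$ is admissible.*

The implication from (d) to (f) is a converse to Harish-Chandra's formula. For whole classes the answer is simpler.

**Theorem 2** *The following are equivalent.*

*(a) The group $\mathcal S$ is Archimedean.*

*(b) Every vector of $\mathbb R^d$ is fixed by a maximal torus of $K$.*

*(c) The class $\{m_f:f\in\mathcal F_1\}$ is a semialgebraic subgraph class.*

*(d) The class $\{m_f:f\in\mathcal F_2\}$ is a semialgebraic subgraph class.*

*If these conditions hold, then $M(u,y,s)$ and $D_u(y)$ are semialgebraic in all their arguments jointly. If they fail, then for almost every $u$ the function $D_u$ is semialgebraic on no open ball, and $M(u,y,\cdot)$ fails to be semialgebraic for almost every $y$.*

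The equivalence of (a) and (b) belongs to the classical theory of weight systems, see [14]. We reprove it along the way.

**Corollary 1** *If $\mathcal S$ is Archimedean, then $T_n(\mathcal F_1)$, $T_n(\mathcal F_2)$ and $T_n(\mathcal F_3)$ are semialgebraic functions of $(Z_1,\dots,Z_n)$.*

Some restriction on the test functions is unavoidable.

**Corollary 2** *The average of every bounded semialgebraic function is semialgebraic if and only if $\mathcal S$ is finite.*

## 4. Detailed example

Let $\mathcal S=SO(5)$ act on $\mathbb R^{15}=\mathfrak{so}(5)\oplus\mathbb R^5$ by $S(b,v)=(SbS^{-1},Sv)$, with the inner product $-\frac12\operatorname{tr}(bb')+\langle v,v'\rangle$. The short roots occur twice as weights, so the group is not Archimedean.

By Theorem 1, a half-space with normal $u=(b,v)$ and $c\neq0$ has a semialgebraic average exactly when $v=0$ or
$$b^2=-\kappa^2\big(I-vv^T/|v|^2\big)\quad\text{for some }\kappa\ge0.$$
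The case $\kappa>0$ is exceptional. After rescaling the two summands we may take $\kappa=|v|=1$, and the average is computed as follows.

1. Associate with $u=(b,v)$ the $6\times6$ matrix $\hat u=\begin{pmatrix}b&v\\-v^T&0\end{pmatrix}$, and define $\hat y$ in the same way. Then $\hat u^2=-I$.

2. Find the eigenvalues $\pm i\theta_1,\pm i\theta_2,\pm i\theta_3$ of $\hat y$. Choose the signs so that $\theta_1\theta_2\theta_3=\operatorname{Pf}(\hat u)\operatorname{Pf}(\hat y)$.

3. Form the four numbers $c_j=\pm\theta_1\pm\theta_2\pm\theta_3$ with an even number of minus signs. If they are distinct, then
$$M(u,y,s)=1-\sum_{j=1}^4\frac{(c_j-s)_+^3}{\prod_{l\ne j}(c_j-c_l)}.$$

Indeed, the $SO(5)$-orbit of $\hat u$ equals its $SO(6)$-orbit. Under $\mathfrak{so}(6)\cong\mathfrak{su}(4)$ this is the projective space $\mathbb{CP}^3$. Hence $\langle Su,y\rangle$ is distributed as $\sum_jc_j|w_j|^2$, with $w$ uniform on the unit sphere of $\mathbb C^4$. The displayed formula is the classical distribution function of a linear form on a simplex.

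## 5. Proofs

Let $N=\mathcal Su$, let $\ell=\dim N$, and let $\mu$ be the law of $Su$. If $\ell=0$, all conditions of Theorem 1 hold trivially. We assume $\ell\ge1$ in Lemmas 1 and 2.

Call $y$ *generic* if $h_y$ is a Morse function on $N$ with distinct critical values $c_1<\dots<c_J$. Almost every $y$ is generic. This follows from Sard's theorem, because the gradient in $y$ of a critical value is the corresponding critical point.

Let $\lambda_j$ be the index at $c_j$. By stationary phase (A2), as $\tau\to+\infty$,
$$\varphi(\tau):=\int e^{-i\tau h_y}\,d\mu\ \sim\ \sum_{j=1}^J i^{\lambda_j}e^{-i\tau c_j}\sum_{r\ge0}a_{jr}(i\tau)^{-\ell/2-r},\tag{1}$$
where the $a_{jr}$ are real and $a_{j0}>0$. Also $\varphi(-\tau)=\overline{\varphi(\tau)}$.

**Lemma 1** *Let $y$ be generic. If $F=M(u,y,\cdot)$ is semialgebraic, or if $\varphi$ has the form in Theorem 1(d), then all $\lambda_j$ are even.*

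**Proof.** Suppose first that $\varphi$ has the stated form. A rational function has the same Laurent expansion at $+\infty$ and $-\infty$. Comparison with (1) and its conjugate shows that $\ell$ is even and $i^{\lambda_j}=(-i)^{\lambda_j}$, as required.

Now let $F$ be semialgebraic, and suppose that $\ell$ is odd. On each interval $(c_j,c_{j+1})$, where $c_0=-\infty$ and $c_{J+1}=\infty$, the function $F$ is smooth. Hence it equals an analytic algebraic function $F_j$, with $F_0=0$ and $F_J=1$. Continue all the $F_j$ to a strip $\{0<\operatorname{Im}z<\varepsilon\}$ free of their singular points.

Away from the origin, $(i\tau)^{-\sigma}$ is the Fourier transform of $t_+^{\sigma-1}/\Gamma(\sigma)$. So if $\lambda_j$ is even, (1) gives
$$F(c_j+t)\sim A(t)+t_+^{\ell/2}B(t)$$
with formal power series $A$ and $B$. If $\lambda_j$ is odd, then $\ell-\lambda_j$ is even, and the same argument for $-h_y$ gives this expansion with $t_-$ in place of $t_+$.

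In both cases, all exponents in the Puiseux series of $R_j:=F_j-F_{j-1}$ at $c_j$ lie in $\frac12+\mathbb Z$. Continuation around $c_j$ turns $R_j$ into $-R_j$, so these two functions have the same minimal polynomial over $\mathbb C(z)$. Therefore $R_j$ has trace zero in the finite extension of $\mathbb C(z)$ generated by the $F_j$. But $\sum_jR_j=1$ has nonzero trace. This contradiction shows that $\ell$ is even.

Finally, suppose that some $\lambda_j$ is odd. Localize the derivative $F^{(\ell/2)}$ near $c_j$. By (1), its Fourier transform is
$$e^{-i\tau c_j}\big(\pm a_{j0}|\tau|^{-1}+O(\tau^{-2})\big),$$
with the same sign at both ends of the line. Hence $F^{(\ell/2)}(c_j+t)=\mp\pi^{-1}a_{j0}\log|t|+O(1)$. This is impossible for a semialgebraic function. ∎

**Lemma 2** *If $D_u$ is semialgebraic on some open ball, then the Euler characteristic $\chi(Ku)$ is positive.*

**Proof.** *Step 1: an algebraic function.* The function $g(y,z)=\int(z-h_y)^{1/2}d\mu$ is analytic on the cone $z>|u||y|$ and homogeneous of degree $1/2$. Moreover, $D_u(y)=g(2y,|u|^2+|y|^2)$.

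The map $(\rho,y)\mapsto\rho\,(2y,|u|^2+|y|^2)$, $\rho>0$, is a local diffeomorphism where $|y|\ne|u|$. So $g$ is semialgebraic on a ball. Hence
$$G(y,z):=2\,\partial_zg=\int(z-h_y)^{-1/2}d\mu$$
satisfies a nontrivial polynomial equation in $(y,z,G)$. Let $k_0\subset\mathbb C$ be a countable field containing its coefficients.

Fix a generic $y$ whose coordinates are algebraically independent over $k_0$. One more null set of $y$ will be excluded in Step 4. As a function of $z$, $G$ is holomorphic off $(-\infty,c_J]$ and algebraic over $k:=k_0(y,z)$.

Choose a strip $\{0<\operatorname{Im}z<\varepsilon\}$ on which all roots of its minimal polynomial are holomorphic. Let $\Omega$ be the Galois extension of $k$ that they generate, and let $G^+\in\Omega$ be the restriction of $G$ to the strip.

*Step 2: local expansions.* For $\operatorname{Im}z>0$,
$$G(z)=\pi^{-1/2}\int_0^\infty(i\tau)^{-1/2}e^{i\tau z}\varphi(\tau)\,d\tau.$$
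Insert (1), and let $z=s+i\eta$ with $\eta\downarrow0$. Terms with $c_j\ne s$ are smooth in $\eta\geq0$. In particular, $G$ continues analytically across every noncritical real $s$.

For $s=c_j$ we meet the integrals $\int_1^\infty\tau^{-\sigma}e^{-\eta\tau}d\tau$ with $\sigma=(\ell+1)/2+r$. Up to an entire function, such an integral is $\Gamma(1-\sigma)\eta^{\sigma-1}$ if $\sigma\notin\mathbb Z$, and a nonzero multiple of $\eta^{\sigma-1}\log\eta$ otherwise. Logarithms cannot occur in the expansion of an algebraic function, so $\ell$ is even.

With $t=z-c_j$, the Puiseux series of $G^+$ at $c_j$ is therefore a power series plus
$$R_j=i^{\lambda_j}t^{(\ell-1)/2}\sum_{r\ge0}\kappa_ra_{jr}t^r,\qquad \kappa_r=(-1)^{\ell/2+r}\pi^{-1/2}\,\Gamma\big(\tfrac{1-\ell}2-r\big).\tag{2}$$
Continuation around $c_j$ turns $G^+$ into $G^+-2R_j$. So $G^+-2R_j$ is a Galois conjugate of $G^+$, and $R_j\in\Omega$.

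*Step 3: a sum rule.* Let $G_j$ be the continuation of $G$ from the lower half-plane through $(c_j,c_{j+1})$ into the strip. Then $G_J=G^+$ and $G_0=-G^+$.

Since $G(\bar z)=\overline{G(z)}$, the expansion below the axis has $(-i)^{\lambda_j}$ in place of $i^{\lambda_j}$ in (2). Passing $c_j$ on the right and on the left gives opposite signs to this series. Thus $G_j-G_{j-1}=2(-1)^{\lambda_j}R_j$, and summation yields
$$G^+=\sum_j(-1)^{\lambda_j}R_j.$$

Give the $\mathbb Q$-span of the conjugates of $G^+$ a positive definite inner product invariant under $\operatorname{Gal}(\Omega/k)$. From $\|G^+-2R_j\|=\|G^+\|$ we get $(G^+,R_j)=\|R_j\|^2$. Consequently,
$$0<\|G^+\|^2=\sum_j(-1)^{\lambda_j}\|R_j\|^2.\tag{3}$$

*Step 4: equality of the norms.* Consider the normal bundle $E=\{(x,y):x\in N,\ y\perp T_xN\}$. It is an analytic manifold of dimension $d$. Let $\delta(x,y)$ be the Hessian determinant of $h_y$ at $x$; its sign is $(-1)^\lambda$, where $\lambda$ is the index.

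By (A2), the square of (2) is the value at the $j$th critical point of one formal series
$$\Theta(x,y;t)=\delta^{-1}t^{\ell-1}\Big(\sum_r\kappa_r\delta^{-3r}q_rt^r\Big)^2,$$
where the functions $q_r$ are analytic on $E$.

For $Q\in k_0[y,z,w]$, consider the series $Q(y,\langle x,y\rangle+t,\Theta)$. Each coefficient is an analytic function divided by a power of $\delta$. So on each component of $E$, the series vanishes either identically or only on a null set.

There are countably many $Q$. We choose $y$ outside the projections of all these null sets. Then, for two critical points in the same component of $N$, the functions $R_j^2$ and $R_l^2$ satisfy the same equations over $k$. So they are conjugate, $R_j$ is conjugate to $\pm R_l$, and $\|R_j\|=\|R_l\|$.

All components of $N$ are diffeomorphic to $Ku$. Hence the right side of (3) is $\chi(Ku)$ times a nonnegative number, and $\chi(Ku)>0$. ∎

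**Lemma 3** *Let $\mathcal S$ be Archimedean. Then every vector is fixed by a maximal torus, each $M(u,y,\cdot)$ is a spline, and $M(u,y,s)$ and $D_u(y)$ are jointly semialgebraic.*

**Proof.** Averaging over the cosets of $K$ reduces the statements on $M$ and $D_u$ to the case $\mathcal S=K$.

*Step 1: the radial Laplacian.* Let $\mathfrak a$ be the fixed space of $T$. Its orthogonal complement is a sum of planes $V_\beta$, one for each positive root $\beta$ that is a weight.

The $K_\beta$-module $\mathfrak a\oplus V_\beta$ has weights $0,\pm\beta$. So it is the sum of a trivial module and a rotation module $\mathbb R\alpha_\beta\oplus V_\beta$, where $\alpha_\beta\in\mathfrak a$ is a unit vector. The remaining subgroups $K_\beta$ fix $\mathfrak a$. Thus $W$ acts on $\mathfrak a$ as a group $W_0$ generated by the reflections in the mirrors $\alpha_\beta^\perp$.

Call $y\in\mathfrak a$ *regular* if it lies on no mirror. Then $\mathfrak ky=\mathfrak a^\perp$. A point at which $h_y$ is maximal on a given orbit is orthogonal to $\mathfrak ky$, so it lies in $\mathfrak a$. Hence every orbit meets $\mathfrak a$, which proves the first assertion.

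Choose one unit normal $\alpha$ for each mirror, and let $k_\alpha$ be the number of $\beta$ with $\alpha_\beta=\pm\alpha$. An invariant function is radial in each three-dimensional space $\mathbb R\alpha_\beta\oplus V_\beta$. So the Laplacian $\Delta$ acts on restrictions of invariant functions to $\mathfrak a$ as
$$L=\Delta_{\mathfrak a}+\sum_\alpha\frac{2k_\alpha}{\langle\alpha,y\rangle}\,\partial_\alpha.$$

For a homogeneous invariant polynomial $q$ of degree $r$, we have $q(\partial)=(2^rr!)^{-1}(\operatorname{ad}\Delta)^rq$. Therefore $q(\partial)$ acts on these restrictions as $L_q:=(2^rr!)^{-1}(\operatorname{ad}L)^rq$. This operator is $W_0$-invariant and homogeneous of degree $-r$. It equals $q|_{\mathfrak a}(\partial)$ plus terms whose coefficients are rational of negative degree.

*Step 2: an elementary eigenfunction.* Fix $u\in\mathfrak a$ with trivial stabilizer in $W_0$. Put $\Pi(y)=\prod_\alpha\langle\alpha,y\rangle^{2k_\alpha-1}$, so that $\deg\Pi\le d$.

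Let $\mathcal Q$ be the space of functions $f=\Pi^{-1}Pe^{\langle u,\cdot\rangle}$, with $P$ a real polynomial, such that $f+f\circ s_\alpha$ has no pole along $\alpha^\perp$ for any $\alpha$. It contains $e^{\langle u,\cdot\rangle}$ and is stable under multiplication by invariant polynomials.

It is also stable under $L$. Near a general point of a mirror, put $t=\langle\alpha,y\rangle$ and write
$$L=\partial_t^2+2k_\alpha t^{-1}\partial_t+L'.$$
The operator $L'$ has regular coefficients and commutes with $s_\alpha$. It involves $\partial_t$ only to first order, with a coefficient odd in $t$. The first two terms of $L$ annihilate $t^{1-2k_\alpha}$. So $L$ preserves regular even functions, and also odd functions with a pole of order at most $2k_\alpha-1$.

It follows that every $L_q$ preserves $\mathcal Q$. Take a nonzero $f\in\mathcal Q$ with $\deg P$ minimal; then $\deg P\le\deg\Pi$. The operator $L_q-q(u)$ lowers this degree, so $L_qf=q(u)f$ for all $q$.

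The sum $F=\sum_{w\in W_0}f\circ w$ has no poles, as one sees by pairing $w$ with $ws_\alpha$. So it is entire. It is nonzero because the points $wu$ are distinct, and it satisfies the same equations as $f$.

*Step 3: identification.* The function $\Phi(y)=\int e^{\langle Su,y\rangle}m(dS)$ also satisfies these equations, and $\Phi(0)=1$. Suppose that $F-F(0)\Phi\neq0$ on $\mathfrak a$. Its lowest homogeneous term has positive degree and is $W_0$-invariant. By (A3), it extends to a homogeneous $K$-invariant polynomial $q$.

Apply $L_q-q(u)$ to $F-F(0)\Phi$ and compare terms of degree zero. We get $q(\partial)q=0$, which is impossible for a real $q\neq0$. Thus $F=F(0)\Phi$ with $F(0)\ne0$.

For regular $y$, we conclude that $\tau^d\Phi(\tau y)$ is a sum of the exponentials $e^{\tau\langle wu,y\rangle}$ with polynomial coefficients. So the distributional derivative $\partial_s^{d+1}M(u,y,s)$ vanishes off the points $\langle wu,y\rangle$. This property passes to limits in $u,y\in\mathfrak a$. Hence every $M(u,y,\cdot)$ is a spline of degree at most $d$, with at most $|W|$ knots.

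*Step 4: semialgebraicity.* The difference of two such distribution functions has compact support and at most $B=2|W|(d+1)$ sign changes. If their moments agree up to order $B+1$, the difference is orthogonal to a polynomial with the same sign pattern, so it vanishes.

The moments of $\langle Su,y\rangle$ are polynomials in $(u,y)$. The moments of a spline are polynomials in its knots and coefficients. So $M(u,y,\cdot)$ is the unique such spline satisfying finitely many polynomial equations, and $M$ is semialgebraic by (A1).

Finally, $D_u(y)=\int(|u|^2+|y|^2-2s)^{1/2}M(u,y,ds)$. This integral is a semialgebraic function of $|u|^2+|y|^2$, the knots and the coefficients. So $D_u(y)$ is jointly semialgebraic too. ∎

In the next two lemmas, $K$ is any compact connected Lie group acting orthogonally, not necessarily faithfully. Part (iii) below is Kuiper's argument, see [12, Theorem 2.5].

**Lemma 4** *Let $u$ be even.*

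*(i) At every critical point of every $h_y$ on $Ku$, the Hessian has even index and even rank.*

*(ii) The orbit $Ku$ is simply connected. The stabilizer $K_u$ is connected and contains a maximal torus.*

*(iii) The span of $Ku$ is spanned by $u$ and the vectors $Xu$, $X^2u$, $X\in\mathfrak k$.*

*(iv) The component of $u$ in any invariant subspace is even.*

*(v) If $T'\subset K_u$ is a torus, then $u$ is even for the centralizer $K'$ of $T'$.*

**Proof.** The Hessian of $h_x$ at a point $x$ of the orbit is $-I$. Replacing $y$ by $y-\varepsilon x$ makes a Hessian nondegenerate without changing its index. Applying this to $y$ and to $-y$ gives (i).

By (A4), $Ku$ has the homotopy type of a complex with only even-dimensional cells. So it is simply connected and has positive Euler characteristic. This gives (ii).

Since there are no cells of dimension one, every Morse function $h_y$ has a single local minimum and a single local maximum. By perturbation, a nondegenerate local maximum of any $h_y$ is global. Let $y$ be orthogonal to the vectors in (iii). Then $u$ is a nondegenerate local maximum of $h_{u+sy}$ for every real $s$. So $h_y$ is constant on $Ku$, and the constant is $0$. This proves (iii).

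The projection of $Ku$ onto the orbit of a component is a submersion, and pulling back a Hessian preserves its index. Hence (iv) follows from (i).

For (v), it suffices to consider vectors $y$ fixed by $T'$. The $T'$-fixed part of $\mathfrak ku$ is the tangent space of $K'u$. So if $u$ is critical for $h_y$ on $K'u$, it is critical on $Ku$, and the Hessian there is $T'$-invariant. On the complement of the fixed part, its negative eigenspace is a torus module without fixed vectors, and so has even dimension. The index on $K'u$ is therefore even. ∎

**Lemma 5** *Every even vector is admissible.*

**Proof.** We may assume that $T$ fixes $u$ and that the ambient space $V$ is the span of $Ku$. By Lemma 4(v), we may pass to the subgroup generated by the $K_\beta$ with $\beta$ in any given linear subspace. By Lemma 4(iv), we may then pass to components of $u$.

*Step 1: every nonzero weight of $V$ is a root.* By Lemma 4(iii), $V\otimes\mathbb C$ is spanned by $u$ and the vectors $E_\beta u$, $E_\beta E_\gamma u$. So it suffices to treat a semisimple $K$ of rank at most two and a nontrivial irreducible $V$.

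In rank one, $V$ is the space of spherical harmonics of some degree, which is at most two by Lemma 4(iii). Degree two gives the orbit $\mathbb{RP}^2$, which is not simply connected. So the degree is one.

It follows, for any $K$, that the $K_\beta$-module generated by $u$ has only trivial and three-dimensional summands. Normalize the root vectors by $(E_\beta,E_{-\beta})=1$. Checking on these two kinds of summands gives
$$(E_\beta E_{-\beta}+E_{-\beta}E_\beta)u=|\beta|^2(u-s_\beta u).\tag{4}$$
This identity is familiar from the theory of small representations, see [15].

For type $A_1\times A_1$, the only module left to exclude is $\mathbb R^3\otimes\mathbb R^3$. It gives the orbit $(S^2\times S^2)/\{\pm1\}$, which is not simply connected.

Consider types $A_2$, $B_2$ and $G_2$, and let the short roots have length one. A highest weight $\Lambda$ of $V$ lies in the root lattice. Let $\omega=(\Lambda,\Lambda+2\rho)$ be the Casimir eigenvalue, where $\rho$ is half the sum of the positive roots. By (4),
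$$\sum_{\beta>0}|\beta|^2(1-s_\beta)u=\omega u.\tag{5}$$
Put $\omega_0=\sum_{\beta>0}|\beta|^2$. It equals $3$, $6$ and $12$ for the three types. We claim that $\omega\le\omega_0$.

The operator in (5) is central in the group algebra of the dihedral group $W$. It acts as $\omega_0$ on each two-dimensional irreducible representation, because reflections have trace zero there. If $u$ has a component in such a representation, then $\omega=\omega_0$.

Otherwise the stabilizer $W_u$ contains the commutator subgroup of $W$, so it is nontrivial and normal. It is the Weyl group of the connected group $K_u$, so it contains a reflection. Hence it contains the reflections in all roots of one length.

By (4), $s_\beta u=u$ implies that $K_\beta$ fixes $u$. The subgroups $K_\beta$ with $\beta$ short generate $K$, so this case arises only for the long roots of $B_2$ or $G_2$. Then (5) gives $\omega\le4$ or $\omega\le6$, respectively. The claim follows.

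On the dominant elements of the root lattice that are neither zero nor roots, the least value of $\omega$ is $6$, $10$ and $14$ for the three types. So $\Lambda$ is a root, and Step 1 is complete.

Returning to the original $K$, we see that every nontrivial irreducible summand of $V$ is the adjoint or short-root module of one simple factor.

*Step 2: no nontrivial summand occurs twice.* Suppose that $u$ has components $(u_1,u_2)$ in two isometric copies of one module. They are not both zero. Put $y=(u_2,-u_1)$. Then
$$h_y(e^{tX}u)=\langle e^{tX}u_1,u_2\rangle-\langle e^{-tX}u_1,u_2\rangle$$
is odd in $t$. Its derivative at zero is $2\langle Xu_1,u_2\rangle$, which vanishes because $u_1$ and $u_2$ are fixed by $T$. So $y$ is orthogonal to all the vectors in Lemma 4(iii), a contradiction.

It remains to treat a simple $K$ and $u=(b,v)\in\mathfrak k\oplus U$, where $b$ and $v$ are nonzero and fixed by $T$.

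*Step 3: for $B_2$ and $G_2$, some long root vanishes on $b$.* Suppose not. Let $\mathfrak n$ and $\mathfrak m$ be the sums of the long and the short root planes of $\mathfrak k$. The stabilizer of $v$ is $SO(4)$ or $SU(3)$. It acts on $\mathfrak m$ as on $\mathbb R^4$ or $\mathbb C^3$, and $\mathfrak n$ is the off-diagonal part of its Lie algebra.

Take $\xi=(1,0,1,0)$ or $\xi=(1,1,1)$ in $\mathfrak m$. Matrix multiplication shows that $[\mathfrak n,\xi]$ is the real orthogonal complement of $\xi$ in $\mathfrak m$. Its dimension is $3$ or $5$.

The map $Y\mapsto Yv$ is an isomorphism of $\mathfrak m$ onto $v^\perp$. So there is $\eta\in v^\perp$ such that $y=(\xi,\eta+sv)$ is normal to the orbit at $u$ for every real $s$. In the chart $(X,Y)\mapsto e^Ye^Xu$, with $X\in\mathfrak n$ and $Y\in\mathfrak m$,
$$h_y=\langle e^Ye^Xb,\xi\rangle+\langle e^Yv,\eta+sv\rangle.$$

The $XX$-block of the Hessian is zero. The mixed block is $\langle Y,[[X,b],\xi]\rangle$. It has rank $3$ or $5$, since $\operatorname{ad}b$ is invertible on $\mathfrak n$. The $YY$-block is negative definite for large $s$. So the Hessian has rank $4+3$ or $6+5$, contrary to Lemma 4(i).

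*Step 4: the four types.* For $G_2$, Step 3 says that $b$ is a multiple of a short root.

For $B_p$, apply Step 3 to the roots in the span of $e_i$ and $e_j$. It gives $|b_i|=|b_j|$ for all $i,j$. So $b$ is conjugate under $W$ to a multiple of $e_1+\dots+e_p$.

For $C_p$ with $p\geq3$, write $v=\operatorname{diag}(v_1,\dots,v_p)$; the $v_i$ are not all equal. Step 3, applied to the roots in the span of $e_i$ and $e_j$, gives
$$v_i\ne v_j\ \Longrightarrow\ b_ib_j=0.$$
Next, take the subgroup $SU(3)$ on three coordinates $i,j,l$. The components of $b$ and $v$ in the two copies of $\mathfrak{su}(3)$ must be linearly dependent. Otherwise they would generate both copies, contrary to Step 2. The Weyl group changes the signs of the $b_i$ without changing $v$. Hence, for every choice of signs,
$$(\pm b_i,\pm b_j,\pm b_l)\ \text{ and }\ (v_i,v_j,v_l)\ \text{ are linearly dependent modulo }(1,1,1).\tag{6}$$

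Suppose that $b_ib_j\ne0$ for some $i\ne j$. Then $v_i=v_j$. Choosing $l$ with $v_l\ne v_i$, we get $b_i=b_j$ and $-b_i=b_j$ from (6), a contradiction. So exactly one $b_i$ is nonzero. Now (6) gives $v_j=v_l$ for all $j,l\ne i$, and the pair is exceptional.

For $F_4$, the roots orthogonal to a long root $\beta$ form a system $C_3$. The weights of $U$ orthogonal to $\beta$ are the twelve short roots of $C_3$ and zero, the latter twice. They form the short-root module of $C_3$, which therefore contains $v$. By the previous case, the projection of $b$ onto $\beta^\perp$ is a multiple, possibly zero, of a long root orthogonal to $\beta$.

Up to sign, the long roots of $F_4$ form three orthogonal frames, and two long roots are orthogonal only if they are in the same frame. In each frame, deleting any one coordinate of $b$ thus leaves at most one nonzero coordinate. So $b$ is a multiple of a root from each of the three frames. This forces $b=0$, and type $F_4$ does not occur. ∎

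**Proof of Theorem 1.** For generic $y$ the function $M(u,y,\cdot)$ is continuous. Its value at $s$ is $m_H(cy/s)$ if $s/c>0$, and $1-m_H(cy/s)$ if $s/c<0$. So (a) implies (b). Clearly (c) implies (b) and (d).

By Lemma 1, each of (b) and (d) implies that all indices are even for almost every $y$. A nondegenerate critical point and its index persist under small changes of $y$, so (e) follows. Lemma 5 gives (f).

It remains to derive (a) and (c) from (f). Each exceptional orbit is an adjoint orbit of a larger group; these are the classical exceptional transitive actions of [16]. The table lists a decomposition and an element whose two components form an exceptional pair. The last column gives the orbit dimension, which is the same for both groups by a count of roots.

| Type | Decomposition | Element | Dimension |
|---|---|---|---|
| $B_p$ | $\mathfrak{so}(2p+2)=\mathfrak{so}(2p+1)\oplus U$ | $e_1+\dots+e_{p+1}$ | $p(p+1)$ |
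| $C_p$ | $\mathfrak{su}(2p)=\mathfrak{sp}(p)\oplus U$ | $i\operatorname{diag}(2p-1,-1,\dots,-1)$ | $4p-2$ |
| $G_2$ | $\mathfrak{so}(7)=\mathfrak g_2\oplus U$ | $e_1$ | $10$ |

The smaller orbit is open and closed in the larger one. So the orbits coincide, and so do their invariant probability measures. Every exceptional pair is obtained from the table by conjugation and by rescaling the two summands.

Take the product over the simple factors of $K$. We find that $Ku$, with its invariant measure, is an affine image of an orbit of an Archimedean group. Lemma 3 and averaging over the cosets of $K$ give (a) and (c). ∎

**Proof of Theorem 2.** By Lemma 3 and (A1), condition (a) implies (b), (c), (d) and the joint semialgebraicity.

Let $\mathfrak a$ be the fixed space of $T$. The vectors fixed by some maximal torus form the set $K\mathfrak a$. Suppose that it has positive measure. By Sard's theorem for the map $K\times\mathfrak a\to\mathbb R^d$, we have $\mathbb R^d=\mathfrak a+\mathfrak ky$ for some $y\in\mathfrak a$. Then $\mathbb C^d$ is spanned by $\mathfrak a$ and the vectors $E_\beta y$, so $\mathcal S$ is Archimedean. In particular, (b) implies (a).

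Now let $\mathcal S$ be non-Archimedean. Then almost every $u$ lies outside $K\mathfrak a$, and $\chi(Ku)=0$ for such $u$ by (A4). By Lemma 2, $D_u$ is semialgebraic on no ball, so (d) fails.

Also, every Morse function on $Ku$ has a critical point of odd index. By Lemma 1, $M(u,y,\cdot)$ is not semialgebraic for any generic $y$. So (c) fails by Theorem 1. ∎

**Proof of Corollary 1.** By Theorem 2 and the formulas in Section 2, $f(y)-m_f(y)$ is semialgebraic jointly in $y$ and the parameters of $f$. Now apply (A1) to the supremum. ∎

**Proof of Corollary 2.** Finite groups are covered by Example 1, and non-Archimedean groups by Theorems 1 and 2. Let $\mathcal S$ be infinite and Archimedean. Choose $u$ not fixed by $K$, and put $f(x)=(1+\langle x,u\rangle^2)^{-1}$.

Let $\nu$ be the symmetrization of the law of $\langle Su,u\rangle$, and let $C(z)=\int(z-s)^{-1}\nu(ds)$. Then $m_f(u/\tau)=i\tau C(i\tau)$ for $\tau>0$.

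By Lemma 3, $\nu$ consists of finitely many atoms and a piecewise polynomial density. The density is nonzero, since the support of $\nu$ contains an interval. So $C$ is a rational function plus a sum $\sum_jP_j(z)\log(z-c_j)$, with polynomials $P_j$ not all zero. Such a function has infinitely many branches. Hence $m_f$ is not semialgebraic. ∎

## 6. Conclusion

For half-spaces and for distance functions, the Haar averages in the tests of [1] form semialgebraic classes precisely for the Archimedean groups. For every other group, almost every member of either class has an average that is not semialgebraic. Theorem 1 lists the half-spaces with $c\neq0$ that escape this conclusion.

These statements concern the form of the averages and do not affect the limit theorems of [1]. We have not classified the individual vectors $u$ for which $D_u$ is semialgebraic. Lemma 2 gives a necessary condition for them.

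## 7. Appendix

**(A1) Semialgebraic functions** [17]. A function is semialgebraic if its graph is a finite Boolean combination of sets given by polynomial inequalities. A class $\mathcal G$ is a *semialgebraic subgraph class* [1] if the subgraphs of the functions $g(x)$ and of the products $g_1(x)g_2(y)$, with $g,g_1,g_2\in\mathcal G$, are such combinations with bounded number and degrees of the polynomials.

By the Tarski–Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic. In particular, a jointly semialgebraic family of functions is a semialgebraic subgraph class, and its supremum over the parameters is semialgebraic where it is finite.

Derivatives of semialgebraic functions are semialgebraic. A smooth semialgebraic function on a ball is analytic and satisfies a nontrivial polynomial equation. Semialgebraic functions of one variable have one-sided Puiseux expansions at every point.

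**(A2) Stationary phase** [18, Theorem 7.7.5]. Let $x$ be a nondegenerate critical point of $h$ on an $\ell$-dimensional manifold, with index $\lambda$ and Hessian determinant $\delta$. Let $\mu$ have a smooth positive density. The contribution of $x$ to $\int e^{-i\tau h}d\mu$, as $\tau\to+\infty$, has the expansion
$$i^\lambda e^{-i\tau h(x)}\sum_{r\geq0}a_r(i\tau)^{-\ell/2-r},\qquad a_r=|\delta|^{-1/2}\delta^{-3r}q_r,\quad a_0>0.$$
In local coordinates, with $\delta$ computed in those coordinates, $q_r$ is a real polynomial in the derivatives of $h$ and of the density at $x$. The numbers $a_r$ do not depend on the coordinates. Therefore, when $h=h_y$ on $N$ and $\delta$ is computed in an orthonormal frame, the $q_r$ are analytic functions on the normal bundle.

**(A3) Chevalley restriction** [19]. Suppose that a subspace $\mathfrak a$ meets every orbit of a compact connected linear group $K$, and always orthogonally. Then every polynomial on $\mathfrak a$ invariant under the normalizer of $\mathfrak a$ extends to a $K$-invariant polynomial.

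In Lemma 3, two points of $\mathfrak a$ on the same $K$-orbit are conjugate under $W$, by the conjugacy of maximal tori in a stabilizer. So invariance under $W_0$ suffices.

**(A4) Morse theory** [20]. A compact manifold with a Morse function has the homotopy type of a complex with one cell of dimension $\lambda$ for each critical point of index $\lambda$. Its Euler characteristic is $\sum(-1)^\lambda$.

If $\chi(Ku)\ne0$, the Lefschetz fixed point theorem gives a point of $Ku$ fixed by a topological generator of $T$. Hence some maximal torus fixes $u$.
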